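\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\sech}{sech}
\title{Continuous Monitoring and the Onset of Treatment Feedback in Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Many clinical alerts are sent the first time a frequently updated risk score reaches a threshold. Such systems leave a regression discontinuity (RD) design without a good running variable. The maximum score responds to the care that follows the alert. The score at the alert does not, but it collapses to the threshold as monitoring becomes continuous. In this paper, we determine what can still be learned. The untreated score is a diffusion with an unknown patient-specific drift, and a brief fluctuation of the score has only a small direct effect on the outcome. Treatment effects may vary with the patient and with timing. Feedback may have either sign and may depend on prognosis. We assume only that it moves the score by at most a constant times $s^\gamma$ at time $s$ after the alert. Under continuous monitoring, the marginal effect of the threshold is identified if and only if $\gamma>1$. In that case the data also identify the mean outcome under every rule that alerts earlier, although assignment is deterministic. For $\gamma\le1$, an alert with no effect can produce exactly the same data as an effective one. With $n$ patients and time $\Delta$ between scores, we prove that the minimax error for the marginal effect is of order
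\[
\max\big[n^{-1/3},\ \min\{(n\Delta)^{-1/2},\,n^{-\beta}\}\big],
\]
where $\beta=(\gamma-1)/(2\gamma-1)$ for $\gamma>1$ and $\beta=0$ otherwise. Two explicit weighted averages attain this rate. Every method that discards the scores after the alert is limited to the rate with $\beta=0$, even when there is no feedback. Therefore, under frequent monitoring, the post-treatment scores are necessary, and their usefulness depends on how quickly feedback begins.
\end{abstract}

\section{Introduction}
Deterioration alerts in hospitals are driven by risk scores that are recomputed throughout a patient's stay \citep{escobar2020,gallo2024}. When the score first reaches a threshold, a clinical team is called. A hospital that runs such a system wants to know whether the alert helps and whether it should be sent earlier. Usually only one threshold has been used, and nothing has been randomized.

A regression discontinuity (RD) design answers these questions for a score that is measured once \citep{hahn2001}. With repeated scores, there are two natural ways to proceed. The first is to use the maximum score over the stay as the running variable \citep{gallo2024}. \citet{hait2026} showed that this comparison is biased when the alert changes later scores, and that the bias can reverse the sign of the effect. The second is to discard everything recorded after the alert and to compare, at each assessment, patients who barely crossed with patients who barely did not. This is valid for a fixed schedule of assessments \citep{ghosh2025}.

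The second approach has its own difficulty. When scores are frequent, a patient who barely misses the threshold usually crosses it moments later, so the two groups receive almost the same care. Under continuous monitoring, every patient who rises to the threshold is alerted at exactly the same score. No discontinuity is left to study.

In this paper, we ask whether the effect of an alert can be learned in this situation, and how precisely. The answer rests on a different comparison. Take two patients with the same history. The score of one makes a short excursion to the threshold and comes back, while the score of the other does not. Afterwards the two are nearly alike, but only the first has been alerted. To see that the score came back, we must look at it after the alert. We show that this works exactly when the response of the score to the alert begins more slowly than linearly, in the sense of a power bound.

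\section{Literature Review}
Four lines of work bear on our question.

The first line studies RD with repeated assignment \citep{cellini2010,hsushen2024,ruggieri2025}. The closest result is due to \citet{ghosh2025}. They show that a dynamic thresholding design identifies the derivative of the mean outcome with respect to the threshold, under arbitrary feedback, and they estimate the resulting marginal effect by local linear regression. We adopt their target. Their theory is in discrete time and requires each score to have a locally bounded density given the past. For a diffusion recorded at intervals $\Delta$, this density is of order $\Delta^{-1/2}$, and under continuous monitoring it does not exist. They obtain the rate $n^{-2/5}$ for a fixed schedule under two derivatives. We assume one derivative, for which the classical rate is $n^{-1/3}$ \citep{stone1980}, and we follow the dependence on $\Delta$ down to $\Delta=0$.

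The second line studies feedback into the running variable. \citet{hait2026} gives the bias of the maximum-score RD with two assessments. That paper shows that feedback of both signs can hide behind a continuous density, gives sensitivity bounds for this case, and recovers the effect from the first score when timing does not matter. It names longer trajectories, first-crossing designs, and timing effects as open directions. We keep its description of the recorded score as an untreated score minus a feedback term. Our model does not contain the two-assessment model, because we restrict the law of the untreated score.

The third line studies identification without overlap or in continuous time. \citet{eckles2025} use measurement error of known distribution in a single running variable as a source of randomization. We also use noise in the score, but here the noise accumulates and may affect the outcome. \citet{angrist2015} extrapolate away from a cutoff under a conditional independence assumption, which we do not make. \citet{sun2022} give continuous-time identification results. Their threshold example has a random waiting time between the crossing and the treatment. Our alert has no such randomness.

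The fourth line supplies our tools. Gaussian integration by parts turns derivatives of option prices into weighted averages \citep{fournie1999}, and \citet{gobet2003} localized such weights for payoffs that involve a maximum or a barrier. That work simulates from a known model. We need weights that do not involve the drift and that barely use the path after the alert. Our counterexample uses a drift that depends on a hidden variable and averages out to Brownian motion. This device is familiar from insider trading and conditioned diffusions \citep{kyle1985,baudoin2002}.

\section{Objectives}
To our knowledge, earlier work gives neither an identification condition for a continuously monitored alert nor the statistical cost of frequent monitoring. This paper has four objectives. First, we find the exact onset exponent at which identification fails, and we show that above it every earlier alert rule can be evaluated (Theorem~\ref{thm:id}). Second, we construct feedback that imitates a treatment effect and leaves the whole law of the score unchanged (Proposition~\ref{prop:hidden}). Third, we determine the minimax rate for the marginal effect at every sample size, monitoring interval, and onset exponent, with and without the scores after the alert (Theorem~\ref{thm:rate}). Fourth, we give estimators that attain these rates without fitting a drift, an outcome model, or a feedback model (Propositions~\ref{prop:window} and~\ref{prop:stopped}).

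\section{A continuous-time alert model}\label{sec:model}
Each patient is followed over $[-1,2]$, and the alert is active during $[0,1]$. The extra time at both ends avoids edge effects. Let $\Delta\in\{0,1,1/2,1/3,\dots\}$ be the time between scores. The recording times $\R$ are the multiples of $\Delta$ in $[-1,2]$, or the whole interval if $\Delta=0$. The possible alert times are $\T=\R\cap[0,1]$. Fix constants $L\ge1$ and $\gamma\ge0$. All functions below are jointly measurable.

\paragraph{Untreated score.} Let $U$ be an unobserved patient type of any dimension, and let $W$ be a Brownian motion independent of $U$. The score without an alert starts from a value $Z_{-1}$ determined by $U$ and follows
\begin{equation}\label{eq:score}
dZ_t=b(t,Z_t,U)\,dt+dW_t .
\end{equation}
The drift $b(t,x,u)$ is unknown. We assume that $b$, $\partial_tb$, $\partial_xb$, and $\partial_x^2b$ are continuous in $(t,x)$ and bounded by $L$. Thus the score is expressed on a scale with unit volatility, and its trend may be confounded with prognosis. With threshold $c$, the alert is sent at
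\[
T_c=\min\{t\in\T:Z_t\ge c\},\qquad \min\emptyset=\infty .
\]
The threshold in use is zero, and we write $T=T_0$.

\paragraph{Outcome.} Let $Y(a)\in[0,1]$ be the outcome if the alert is sent at time $a\in\T\cup\{\infty\}$. It is a function of $(a,Z,U,\varepsilon)$, where $\varepsilon$ is independent of $(Z,U)$. Write $g(a,z,u)$ for its mean given the path $Z=z$ and the type $U=u$. We assume that $g$ is continuously differentiable in $z\in C[-1,2]$, and that its derivative in a direction $v$ satisfies
\begin{equation}\label{eq:outcome}
|\partial_vg(a,z,u)|\le L\|v\|,\qquad
\|v\|=\int_{-1}^2|v_t|\,dt+\Delta\sum_{t\in\R}|v_t|+|v_2| .
\end{equation}
The sum is omitted if $\Delta=0$. We also assume that $g$ and $\partial_vg$ are continuous in $a\in\T$. No modulus of continuity is imposed, so timing effects are otherwise unrestricted.

Condition~\eqref{eq:outcome} is our exclusion restriction. The outcome may depend on the accumulated course of the score and on its final value. However, with the alert time fixed, a brief fluctuation matters only in proportion to its area. An example is $g=1-\exp\{-\int\lambda(t,a,z_t,u)\,dt\}$, where the hazard $\lambda$ is smooth with bounded slope in the score.

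\paragraph{Feedback.} The recorded score is $S_t=Z_t-K_t$. The feedback $K$ is any function of $(Z,U,\varepsilon)$ with
\begin{equation}\label{eq:onset}
K_t=0\ \text{ for }t\le T,\qquad |K_t|\le L(t-T)^\gamma\ \text{ for }t>T .
\end{equation}
We call $\gamma$ the onset exponent. An immediate shift of the score has $\gamma=0$. An immediate change in its trend has $\gamma=1$. A change in trend that builds up at a bounded rate has $\gamma=2$. Bounded feedback that starts after a minimum response time satisfies~\eqref{eq:onset} for every $\gamma$, with a suitable $L$.

\paragraph{Data and targets.} We observe $n$ independent copies of $\{(S_t)_{t\in\R},Y\}$, where $Y=Y(T)$. The alert time is observed, because $S=Z$ up to $T$. Let $\PP(\Delta,\gamma)$ be the class of all models above. The targets are the mean outcome under threshold $c$ and the marginal effect of lowering the threshold,
\[
V(c)=E\,Y(T_c),\qquad \theta=-V'(0).
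\]
The derivative exists and is bounded over the class (Appendix~\ref{app:prelim}). A target is identified if any two models in the class with the same observed law give it the same value. Throughout, $C$ is a finite positive constant that depends only on $L$ and $\gamma$ and may change from line to line.

\begin{remark}
Let $\theta_D$ be the marginal effect when the outcome is the alert indicator $1\{a\le1\}$. Our estimators apply to it as well. The ratio $\theta/\theta_D$ is the effect per additional alert, as in \citet{ghosh2025}. If an alert has the same constant effect $\tau$ at all times, then $V(c)=E\,Y(\infty)+\tau P(T_c\le1)$. The ratio then equals $\tau$, the target of \citet{hait2026}.
\end{remark}

\section{Identification under continuous monitoring}
An alert rule is a function $\nu$ of the untreated path, with values in $[0,1]\cup\{\infty\}$, such that $\{\nu\le t\}$ depends only on the path up to $t$. We call it an earlier rule if $\nu\le T$. Examples are a lower threshold, a lower threshold that varies with time, an added trigger based on the recent trend, and an alert for every patient at time zero.

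\begin{theorem}[Identification]\label{thm:id}
Let $\Delta=0$.
\begin{enumerate}
\item[(a)] If $\gamma>1$, then $E\,Y(\nu)$ is identified for every earlier rule $\nu$. In particular, $\theta$ and $V(c)$ for all $c\le0$ are identified.
\item[(b)] If $\gamma\le1$, then $\theta$ is not identified, and $V(c)$ is not identified for any $c\ne0$.
\item[(c)] For $c>0$, $V(c)$ is not identified even if feedback is known to be absent.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:id}. Part (a) comes from an explicit formula. Fix $a\in[0,1)$ and $A>0$. Let $\varphi\ge0$ be a bounded function of the path up to $a$ that vanishes unless $T>a$ and $Z_a>-A$. Then
\begin{equation}\label{eq:idformula}
E\{\varphi\,Y(a)\}=\lim_{\delta\downarrow0}
E\left[\varphi\,Y\exp\left\{\frac{A(2S_{a+\delta}-S_a-S_{a+2\delta})-A^2}{\delta}\right\}\right].
\end{equation}
The left side concerns an alert at time $a$ for patients who were not alerted at that time. The weight on the right selects patients whose score rises by $A$ and falls back within time $2\delta$. Such an excursion triggers the alert, and its direct effect on the outcome is of order $\delta$. The drift nearly cancels between the rise and the fall. Feedback changes the exponent by an amount of order $\delta^{\gamma-1}$, which is the source of the condition $\gamma>1$.

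\begin{remark}\label{rem:limits}
Part (a) has two limits. First, it needs an exclusion restriction. If $g$ could depend freely on the score $z_a$ displayed at the alert, we could add a function of $z_a$ that vanishes on $[0,\infty)$. This would change $V(c)$ for $c<0$ and leave the data unchanged. Second, large short excursions are rare. For fixed $c<0$, the worst-case error of any estimator of $V(c)$ is at least of order $1/\log n$ (Appendix~\ref{app:id}). The marginal effect needs only small excursions, and it can be estimated much faster.
\end{remark}

\subsection{Feedback that leaves no trace in the score}
The negative results about feedback come from one construction.

\begin{proposition}[Hidden feedback]\label{prop:hidden}
Let $0<\alpha\le1/4$ and $0\le\ell\le1$. If $\gamma>1$, assume $2\alpha\le\ell^{\gamma-1}$. For every $\Delta$, there are models $P_0,P_1\in\PP(\Delta,\gamma)$ with the following properties. In both, the recorded score is a Brownian motion observed on $\R$. Under $P_0$, the alert has no effect on any patient's outcome. Under $P_1$, there is no feedback and $\theta\le-\alpha/C$. The observed laws satisfy
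\[
\chi^2(P_1,P_0)\le2\alpha^2(\Delta+\ell).
\]
If $\Delta=0$, then under $P_1$ the difference $V(c)-V(0)$ has the sign of $c$.
\end{proposition}
The proof is in Appendix~\ref{app:hidden}. Under $P_0$, starting at time $\ell$ after the alert, the score drifts up for patients who will have the event and down for those who will not. The alert makes the score more informative and does nothing else. When $\gamma\le1$ and $\Delta=0$, we can take $\ell=0$, and the two observed laws coincide. \citet{hait2026} found feedback that escapes a density test at the cutoff. The feedback here escapes every test based on the full trajectories and outcomes.

\section{The minimax rate at every monitoring frequency}
Write $\operatorname{err}(\hat\theta)=\sup_{P\in\PP(\Delta,\gamma)}\{E_P(\hat\theta-\theta)^2\}^{1/2}$. With the convention $0^{-1/2}=\infty$, define
\[
r(n,\Delta,\gamma)=\max\big[n^{-1/3},\ \min\{(n\Delta)^{-1/2},n^{-\beta}\}\big],\qquad
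\beta=\begin{cases}\dfrac{\gamma-1}{2\gamma-1},&\gamma>1,\\[6pt]0,&\gamma\le1.\end{cases}
\]

\begin{theorem}[Minimax rate]\label{thm:rate}
For all $n\ge1$ and all $\Delta$, the following statements hold.
\begin{enumerate}
\item[(a)] Over all estimators,
\[
C^{-1}r(n,\Delta,\gamma)\le\inf_{\hat\theta}\operatorname{err}(\hat\theta)\le C\,r(n,\Delta,\gamma).
\]
\item[(b)] Over estimators that use only the outcomes and the scores up to and including the alert, the same bounds hold with $r(n,\Delta,0)$ in place of $r(n,\Delta,\gamma)$. This lower bound holds even if feedback is known to be absent.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:rate}, and Table~\ref{tab:rate} lists the cases. When scores are at least $n^{-1/3}$ apart, feedback does not affect the rate. When they are closer, the scores up to the alert give only the rate $(n\Delta)^{-1/2}$. If $n\Delta$ stays bounded, no estimator based on those scores is uniformly consistent. This includes RD on the first score and RD pooled over the assessments up to the first crossing. With the later scores and $\gamma\ge2$, the rate is $n^{-1/3}$ at every frequency.

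\begin{table}[htbp]\centering\small
\caption{Order of the minimax error for the marginal effect $\theta$.}\label{tab:rate}
\begin{tabular}{lccc}\toprule
Monitoring interval & $\gamma\le1$ & $1<\gamma<2$ & $\gamma\ge2$\\\midrule
$\Delta\ge n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$\\
$0<\Delta<n^{-1/3}$ & $\min\{(n\Delta)^{-1/2},1\}$ & $\min\{(n\Delta)^{-1/2},n^{-\beta}\}$ & $n^{-1/3}$\\
$\Delta=0$ & not identified & $n^{-\beta}$ & $n^{-1/3}$\\\bottomrule
\end{tabular}
\par\smallskip\parbox{0.85\linewidth}{\footnotesize If the scores after the alert are discarded, the column $\gamma\le1$ applies for every $\gamma$.}
\end{table}

\subsection{An estimator from short-window maxima}\label{sec:window}
Choose $\delta\in(0,1/2]$. If $\Delta>0$, take $\delta$ to be a multiple of $\Delta$. Put $t_j=j\delta$ and $J=\lceil1/\delta\rceil$, and define the tent functions
\[
e_j(t)=(1-|t-t_j|/\delta)_+,\qquad j=0,\dots,J .
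\]
They sum to one on $[0,1]$. Window $j$ is the closure of $\T\cap(t_{j-1},t_{j+1})$. Let $M_j$ be the maximum of $Z$ over this window, and let $t_j^*$ be the time of the maximum. Both are observed when $T\ge t_{j+1}$, which is the only case in which we use them. Set
\[
\xi_j=\begin{cases}0,&T\le t_{j-1},\\ 1,&t_{j-1}<T<t_{j+1},\\ (1+M_j/\sqrt\delta)_+,&T\ge t_{j+1}.\end{cases}
\]
Thus a window counts if it contains the alert or an earlier near miss. A patient's weight is
\begin{equation}\label{eq:window}
I_\delta=\sum_{j=0}^J\left[\xi_j\,\frac{2S_{t_j}-S_{t_{j-1}}-S_{t_{j+1}}}{\delta}
-\frac{e_j(t_j^*)}{\sqrt\delta}\,1\{T\ge t_{j+1},\,M_j>-\sqrt\delta\}\right].
\end{equation}

\begin{proposition}[Short-window estimator]\label{prop:window}
Let $\gamma>1$, and let $\hat\theta_\delta$ be the sample mean of $YI_\delta$. For every $\Delta$,
\[
\operatorname{err}(\hat\theta_\delta)\le C\{\delta+\delta^{\gamma-1}+(n\delta)^{-1/2}\}.
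\]
\end{proposition}
The proof is in Appendix~\ref{app:window}. The three terms come from the direct effect of an excursion together with the drift, from feedback, and from sampling error. The estimator reads the score for at most $2\delta$ after the alert. Condition~\eqref{eq:onset} is therefore needed only over that period, and later feedback can be arbitrary.

\subsection{A benchmark using scores up to the alert}\label{sec:stopped}
Now let $\Delta>0$ and choose $0<h\le\sqrt\Delta$. Let $\kappa$ be a fixed polynomial with
\begin{equation}\label{eq:kappa}
\kappa(0)=1,\qquad\kappa(1)=0,\qquad\int_0^1x^k\kappa(x)\,dx=0\quad(k=0,1,2).
\end{equation}
We take half the difference of the Legendre polynomials of degrees four and three, evaluated at $2x-1$. Define
\begin{align}\label{eq:stopped}
\tilde I_h={}&-1\{T\le1,\,S_T\le h\}\,\frac{\kappa'(S_T/h)}{h}\exp\Big(\frac{S_T^2-2S_TS_{T-\Delta}}{2\Delta}\Big)\\
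&+\sum_{t\in\T,\ t<T}1\{S_t>-h\}\left\{\Big(1+\frac{S_t}{h}\Big)\frac{2S_t-S_{t-\Delta}-S_{t+\Delta}}{\Delta}-\frac1h\right\}.\nonumber
\end{align}
This is an RD comparison of narrow crossings with narrow misses. It includes corrections for the steep conditional density of each score. No score after $T$ enters.

\begin{proposition}[Estimator without post-alert scores]\label{prop:stopped}
Let $\tilde\theta_h$ be the sample mean of $Y\tilde I_h$. For every $\Delta>0$ and any feedback,
\[
\operatorname{err}(\tilde\theta_h)\le C\{h\sqrt\Delta+(nh\sqrt\Delta)^{-1/2}\}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:stopped}.

\section{Discussion}
Our results change the question that an analyst should ask about feedback. For the maximum over the whole stay, the bias depends on the size and direction of feedback and on its relation to prognosis \citep{hait2026}. These quantities are hard to assess. With the full trajectory, it is enough to bound how quickly feedback starts. Proposition~\ref{prop:hidden} shows that scores and outcomes cannot confirm such a bound. However, hospitals often hold other evidence, such as the time from the alert to the first order or bedside visit.

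There are also consequences for design. Keeping only the maximum, or truncating the record at the alert, discards information that is needed under frequent monitoring. A system can also be built to satisfy~\eqref{eq:onset}. Suppose that physiology responds gradually, but that new orders and extra measurements enter the score at once. For a short period after each alert, the system could store a second version of the score that leaves out these inputs. This would not delay or withhold any care.

The study has several limitations. The untreated score has continuous paths and known volatility. Scores with jumps, integer scores, and unknown random volatility are not covered. Follow-up has a fixed length, so we do not treat censoring by death or discharge. The exclusion restriction can fail if clinicians respond to the displayed value of the score or if later crossings trigger further alerts. The best window length depends on $\gamma$. We have not optimized constants or studied finite-sample performance. For a fixed change of threshold, we prove identification and a logarithmic lower bound, but not a matching rate.

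\section{Conclusion}
Continuous monitoring removes the discontinuity on which RD relies, but it supplies short excursions of the score in its place. In our model, these excursions identify the effect of every earlier alert rule when the onset exponent exceeds one. At or below one, even the marginal effect is not identified. From exponent two upward, the marginal effect can be estimated at the same rate as in a static RD with one derivative, however often the score is computed. Evaluations of alert systems should therefore retain the scores just after each alert and document how soon care begins to change them.

\begin{thebibliography}{99}
\bibitem[Angrist and Rokkanen(2015)]{angrist2015} Angrist, J. D. and Rokkanen, M. (2015). Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff. \emph{Journal of the American Statistical Association}, 110:1331--1344.
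\bibitem[Baudoin(2002)]{baudoin2002} Baudoin, F. (2002). Conditioned stochastic differential equations: theory, examples and application to finance. \emph{Stochastic Processes and their Applications}, 100:109--145.
\bibitem[Cellini et~al.(2010)]{cellini2010} Cellini, S. R., Ferreira, F., and Rothstein, J. (2010). The value of school facility investments: evidence from a dynamic regression discontinuity design. \emph{Quarterly Journal of Economics}, 125:215--261.
\bibitem[Eckles et~al.(2025)]{eckles2025} Eckles, D., Ignatiadis, N., Wager, S., and Wu, H. (2025). Noise-induced randomization in regression discontinuity designs. \emph{Biometrika}, 112. arXiv:2004.09458.
\bibitem[Escobar et~al.(2020)]{escobar2020} Escobar, G. J. et al. (2020). Automated identification of adults at risk for in-hospital clinical deterioration. \emph{New England Journal of Medicine}, 383:1951--1960.
\bibitem[Fourni\'e et~al.(1999)]{fournie1999} Fourni\'e, E., Lasry, J.-M., Lebuchoux, J., Lions, P.-L., and Touzi, N. (1999). Applications of Malliavin calculus to Monte Carlo methods in finance. \emph{Finance and Stochastics}, 3:391--412.
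\bibitem[Gallo et~al.(2024)]{gallo2024} Gallo, R. J. et al. (2024). Effectiveness of an artificial intelligence-enabled intervention for detecting clinical deterioration. \emph{JAMA Internal Medicine}, 184:557--562.
\bibitem[Ghosh and Wager(2025)]{ghosh2025} Ghosh, A. and Wager, S. (2025). Non-parametric causal inference in dynamic thresholding designs. arXiv:2512.15244, version of December 2026.
\bibitem[Gobet and Kohatsu-Higa(2003)]{gobet2003} Gobet, E. and Kohatsu-Higa, A. (2003). Computation of Greeks for barrier and lookback options using Malliavin calculus. \emph{Electronic Communications in Probability}, 8:51--62.
\bibitem[Hahn et~al.(2001)]{hahn2001} Hahn, J., Todd, P., and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica}, 69:201--209.
\bibitem[Hait(2026)]{hait2026} Hait, S. (2026). Maximum scores and treatment feedback in regression discontinuity designs. arXiv:2611.20322.
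\bibitem[Hsu and Shen(2024)]{hsushen2024} Hsu, Y.-C. and Shen, S. (2024). Dynamic regression discontinuity under treatment effect heterogeneity. \emph{Quantitative Economics}, 15:1035--1064.
\bibitem[Karatzas and Shreve(1991)]{ks1991} Karatzas, I. and Shreve, S. E. (1991). \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition.
\bibitem[Kyle(1985)]{kyle1985} Kyle, A. S. (1985). Continuous auctions and insider trading. \emph{Econometrica}, 53:1315--1335.
\bibitem[Ruggieri(2025)]{ruggieri2025} Ruggieri, F. (2025). Dynamic regression discontinuity: an event-study approach. arXiv:2307.14203.
\bibitem[Stone(1980)]{stone1980} Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics}, 8:1348--1360.
\bibitem[Sun and Crawford(2022)]{sun2022} Sun, J. and Crawford, F. W. (2022). Causal identification for continuous-time stochastic processes. arXiv:2211.15934.
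\bibitem[Tsybakov(2009)]{tsybakov2009} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Preliminaries}\label{app:prelim}
Let $\F_t$ be generated by $U$ and the path of $Z$ up to $t$. We suppress $U$ in the notation. Derivatives of $g$ are taken with $a$ fixed, and $g$ and $\partial_vg$ without arguments are evaluated at $(T,Z)$. A direction is a continuous piecewise linear function $v$ with $v_{-1}=0$. Write $\langle v,z\rangle=\int\dot v\,dz$ and $|v|_H^2=\int\dot v^2\,dt$. Let $\phi_\Delta$ be the $N(0,\Delta)$ density and $N$ a standard normal variable.

\emph{Change of measure.} By Girsanov's theorem \citep[Section~3.5]{ks1991}, given $\F_s$, the path after $s$ has density $\exp(\int_s^2b\,dz-\frac12\int_s^2b^2\,dt)$ with respect to Brownian motion started at $Z_s$. Put $\bar b(t,x)=\int_{z_s}^xb(t,y)\,dy$. By It\^o's formula, this density is $e^{\Lambda_s}$ with
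\[
\Lambda_s(z)=\bar b(2,z_2)-\int_s^2\big(\partial_t\bar b+\tfrac12\partial_xb+\tfrac12b^2\big)(t,z_t)\,dt .
\]
The $x$-derivative of the integrand is $\partial_tb+\frac12\partial_x^2b+b\,\partial_xb$, which is bounded. Hence, for $v$ vanishing up to $s$,
\begin{equation}\label{eq:lambda}
|\Lambda_s(z)|\le C\Big(1+\sup_{t\ge s}|z_t-z_s|\Big),\qquad|\partial_v\Lambda_s(z)|\le C\|v\| .
\end{equation}
Write $\Lambda=\Lambda_{-1}$. The Cameron--Martin formula, applied given $U$, yields for $G\ge0$
\begin{equation}\label{eq:shift}
E\,G(Z)=E\big[G(Z+v)\exp\{\Lambda(Z+v)-\Lambda(Z)-\langle v,Z\rangle-\tfrac12|v|_H^2\}\big].
\end{equation}

\emph{Integration by parts.} Call $G$ regular along $v$ if $x\mapsto G(z+xv)$ is locally Lipschitz for every $z$, and $G$ and $\partial_vG$ grow at most exponentially in $\sup|z|$. Under Wiener measure, $\langle v,Z\rangle$ is normal and independent of $Z-\langle v,Z\rangle v/|v|_H^2$. One-dimensional Gaussian integration by parts, applied to $Ge^\Lambda$, gives
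\begin{equation}\label{eq:ibp}
E(\partial_vG\mid U)=E(G\,R_v\mid U),\qquad R_v=\langle v,Z\rangle-\partial_v\Lambda(Z).
\end{equation}

\emph{The marginal effect.} Let $\rho_t=\min(1+t,1)$. Since $\rho=1$ on $\T$, we have $T_c(z+c\rho)=T(z)$. By~\eqref{eq:shift},
\[
V(c)=E\big[g(T,Z+c\rho)\exp\{\Lambda(Z+c\rho)-\Lambda(Z)-c\langle\rho,Z\rangle-c^2/2\}\big].
\]
Here $\langle\rho,Z\rangle=Z_0-Z_{-1}$ has Gaussian tails. By~\eqref{eq:outcome} and~\eqref{eq:lambda} we may differentiate under the expectation. Therefore
\begin{equation}\label{eq:theta}
\theta=E(gR_\rho-\partial_\rho g),\qquad|\theta|\le C .
\end{equation}

\emph{The reference model.} Let $P_*$ be the model with $b=0$, $Z_{-1}=0$, $K=0$, and a binary outcome with $g=1/2$. Under $P_*$, $P(0<T\le1)\ge P(Z_0<0\le Z_1)=1/8$. If $\Delta=0$, then $Z_T=0$ on $\{0<T\le1\}$. If $\Delta>0$, then given $T=t\in(0,1]$ and the scores up to $t-\Delta$, the variable $Z_T$ is normal with negative mean and variance $\Delta$, conditioned to be nonnegative. Its density is decreasing, and it is stochastically smaller than $\sqrt\Delta|N|$ by a monotone likelihood ratio. Since $P(|N|\le1)>2/3$, in both cases
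\begin{equation}\label{eq:overshoot}
E(Z_T^2;\,0<T\le1)\le\Delta,\qquad P(0<T\le1,\ Z_T\le x\sqrt\Delta)\ge x/12\quad(0\le x\le1).
\end{equation}

\emph{Two-point bound.} Suppose that the observed laws of two models satisfy $\chi^2\le A/n$. Then every estimator has root mean squared error at least $|\theta_1-\theta_0|/C_A$ under one of them, where $\theta_0,\theta_1$ are the two values of the target and $C_A$ depends only on $A$ \citep[Theorem~2.2]{tsybakov2009}.

\subsection{Proposition~\ref{prop:hidden}}\label{app:hidden}
In both models let $b=0$ and $Z_{-1}=0$, and let the outcome be binary. Put $\omega(a)=a$ for $a\le1$ and $\omega(\infty)=0$. Let $m(t,x)=E\tanh(x+\sqrt{2-t}\,N)$. This function is odd in $x$, with $|m|\le\min(1,|x|)$, $0<\partial_xm\le1$, and bounded $\partial_x^2m$. Along a Brownian path it is a martingale that ends at $\tanh$ of the final value.

Under $P_1$, let $K=0$ and $g(a,z)=\{1+\alpha\,\omega(a)\tanh z_2\}/2$. Condition~\eqref{eq:outcome} holds. By~\eqref{eq:theta} and optional stopping,
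\[
\theta=\frac\alpha2E\big[T\{Z_0\,m(T,Z_T)-\sech^2Z_2\};\,0<T\le1\big].
\]
On this event $Z_0<0\le Z_T$, so the first term is nonpositive. The event $\{\sup_{[0,1/2]}Z<0,\ Z_1\ge0,\ |Z_2|\le1\}$ has positive probability and implies $1/2<T\le1$ for every $\Delta$. Hence $\theta\le-\alpha/C$. If $\Delta=0$, then
\[
V(c)=\tfrac12+\tfrac\alpha2E\{T_c\,m(T_c,c);\,0<T_c\le1\},
\]
so $V(c)-V(0)$ has the sign of $c$.

Under $P_0$, let $U=\pm1$ with equal probability, and let $Y(a)=(1+U)/2$ for all $a$. If $T=\infty$, let $S=Z$. Otherwise put $\sigma=T+\ell\le2$, let $S=Z$ up to $\sigma$, and afterwards let
\[
dS_t=dZ_t+\frac{U\alpha T\,\partial_xm(t,S_t)}{H_t}\,dt,\qquad
H_t=1+U\alpha T\{m(t,S_t)-m(\sigma,S_\sigma)\}.
\]
We have $H_t\ge1/2$. The drift is Lipschitz in $S_t$ and bounded by $2\alpha$, so there is a unique strong solution, and $|K_{T+s}|\le2\alpha(s-\ell)_+$. If $\gamma\le1$, this is at most $s/2\le s^\gamma$ for $s\le2$. If $\gamma>1$, it is zero for $s\le\ell$ and at most $\ell^{\gamma-1}s\le s^\gamma$ for $s>\ell$. Thus~\eqref{eq:onset} holds.

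Set $H_t=1$ before $\sigma$, and for all $t$ when $T=\infty$. If $S$ has the Wiener law, $H$ is a bounded positive martingale, and $dH_t/H_t$ equals the drift above times $dS_t$. By Girsanov's theorem and uniqueness, the law of $S$ given $U$ under $P_0$ has density $H_2$ with respect to the Wiener law. Write $y=2Y-1$. With respect to the Wiener law times a fair coin, $(S,Y)$ therefore has densities
\[
p_1=1+y\alpha\,\omega(T)\tanh S_2,\qquad
p_0=1+y\alpha\,\omega(T)\{\tanh S_2-m(\sigma,S_\sigma)\}.
\]
Both average to one over $y$, so $S$ is a Brownian motion in both models. Since $p_0\ge1/2$, the strong Markov property and~\eqref{eq:overshoot} give
\[
\int\frac{(p_1-p_0)^2}{p_0}\le2\alpha^2E(S_{T+\ell}^2;\,0<T\le1)\le2\alpha^2(\Delta+\ell).
\]
Recording $S$ only on $\R$ cannot increase the divergence.

\subsection{Theorem~\ref{thm:id} and Remark~\ref{rem:limits}}\label{app:id}
\emph{Part (a).} We first prove~\eqref{eq:idformula}. Let $v$ be the tent of height $A$ on $[a,a+2\delta]$. Then $\|v\|=A\delta$ for small $\delta$, and the weight in~\eqref{eq:idformula} is $\exp\{\langle v,S\rangle-\frac12|v|_H^2\}$. Where $\varphi>0$ we have $T>a$, so
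\[
|\langle v,S\rangle-\langle v,Z\rangle|\le3AL(2\delta)^\gamma/\delta\to0 .
\]
The integrand is nonnegative, so replacing $S$ by $Z$ changes the expectation by a factor that tends to one. We may then replace $Y$ by $g(T,Z)$. Since $\varphi$ is unchanged by the shift, \eqref{eq:shift} shows that the expectation becomes
\[
E\big[\varphi\,g\{T(Z+v),Z+v\}\,e^{\Lambda(Z+v)-\Lambda(Z)}\big].
\]
On each path with $\varphi>0$, we have $Z_{a+\delta}+A>0$ for small $\delta$, and then $a<T(Z+v)\le a+\delta$. By~\eqref{eq:outcome}, \eqref{eq:lambda}, and continuity in $a$, the integrand converges boundedly to $\varphi\,g(a,Z)$. This proves~\eqref{eq:idformula}. Its right side depends only on the observed law.

Letting $A\to\infty$, we identify $E[\varphi\,1\{T>a\}\,g(a,Z)]$ for every $a<1$ and every bounded function $\varphi$ of the path up to $a$. The same holds for $a=1$. To see this, take $\varphi$ to depend on the path up to some $a'<1$, let $a\uparrow1$, use $P(T=1)=0$, and apply the monotone class theorem.

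Now let $\nu\le T$ be an alert rule. The event $\{\nu<T\}$ is observed, because it is the union of $\{\nu\le a<T\}$ over rational $a\in[0,1]$. Let $\nu_k$ be $\nu$ rounded up to a multiple of $2^{-k}$. On $\{\nu<T\}$ we have $\nu_k\downarrow\nu$, and $\nu_k<T$ for large $k$. By bounded convergence,
\[
E\,Y(\nu)=E[Y\,1\{\nu=T\}]+\lim_{k\to\infty}\sum_{a}E[1\{\nu_k=a\}\,1\{T>a\}\,g(a,Z)],
\]
where the sum is over the multiples of $2^{-k}$ in $[0,1]$. Every term is identified. For $c\le0$, $T_c$ is an earlier rule, and $\theta$ is determined by the left derivative of $V$ at zero.

\emph{Part (b).} Apply Proposition~\ref{prop:hidden} with $\alpha=1/4$ and $\Delta=\ell=0$.

\emph{Part (c).} Let $\psi$ be smooth and 1-Lipschitz with values in $[0,1/2]$, zero on $(-\infty,0]$, and positive elsewhere. In $P_*$, replace $g$ by $\frac12+\int_0^{\min(a,1)}\psi(z_t)\,dt$. The integral vanishes at $a=T$, so the observed law is unchanged. For $c>0$, it is positive with positive probability at $a=T_c$, so $V(c)$ changes.

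\emph{The logarithmic bound.} Fix $c<0$ and put $\delta=c^2/(8\log n)$, with $n$ large. In $P_*$, replace $g$ by $\frac12+1\{a\le1\}\int_a^{a+\delta}\psi(c/2-z_t)\,dt$. Since $Z_T\ge0$, the added term is nonzero at $a=T$ with probability at most $\exp\{-c^2/(8\delta)\}=1/n$. Thus $\chi^2\le1/n$. On $\{0<T_c\le1\}$ the path restarts from $c$, so $V(c)$ increases by at least a positive multiple of $\delta$, with a constant that depends on $c$. The two-point bound gives the claim.

\subsection{Two lemmas for the estimators}\label{app:lemmas}
In this subsection, $\delta$ is either as in Section~\ref{sec:window} or equal to $\Delta>0$. Define $t_j$, $J$, and $e_j$ as before. In both cases $t_{-1}\ge-1$, $t_{J+1}\le2$, and $t_0,\dots,t_{J-1}\in\T$. Also
\[
\|e_j\|\le2\delta,\qquad\langle e_j,Z\rangle=(2Z_{t_j}-Z_{t_{j-1}}-Z_{t_{j+1}})/\delta .
\]
The first lemma replaces the shift $\rho$ of the whole path in~\eqref{eq:theta} by shifts near the threshold only.

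\begin{lemma}[Localization]\label{lem:local}
Let $\xi_j$ be regular along $e_j$, with $\xi_j$, $\xi_j\langle e_j,Z\rangle$, and $\partial_{e_j}\xi_j$ integrable. Suppose that, for some $h>0$,
\begin{equation}\label{eq:near}
|1-\xi_j|\le|Z_t|/h\quad\text{whenever } t\in\T,\ t<T,\text{ and }e_j(t)>0 .
\end{equation}
Put $I_j=\xi_j\langle e_j,Z\rangle-\partial_{e_j}\xi_j$. Then
\[
\Big|\theta-E\Big(Y\sum_jI_j\Big)\Big|\le C\delta\sum_jE|\xi_j| .
\]
\end{lemma}
\begin{proof}
Fix $a$, write $F=g(a,\cdot)$, and define
\[
\LL_a=FR_\rho-\partial_\rho F-\sum_j\big\{F(\xi_jR_{e_j}-\partial_{e_j}\xi_j)-\xi_j\partial_{e_j}F\big\}.
\]
These variables are dominated by one integrable variable, uniformly in $a$. Let $H$ be bounded and Lipschitz in the supremum norm. Applying~\eqref{eq:ibp} to $HF$ along $\rho$ and to $HF\xi_j$ along $e_j$ gives
\begin{equation}\label{eq:HL}
E(H\LL_a)=E\Big\{F\Big(\partial_\rho H-\sum_j\xi_j\partial_{e_j}H\Big)\Big\}.
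\end{equation}
With $H=1$, we get $E\LL_a=0$.

Next fix $t\in\T$. Let $M$ be the maximum of $Z$ over $\T\cap[0,t]$. Under Wiener measure, and hence under our model, $M$ has no atoms and is almost surely attained at a unique time $s^*$. Therefore $\partial_vM=v(s^*)$ almost surely. Take $H=\min\{1,(-M/\eta)_+\}$ with $\eta>0$. Since $\rho(s^*)=1=\sum_je_j(s^*)$,
\[
\partial_\rho H-\sum_j\xi_j\partial_{e_j}H=-\frac{1\{-\eta<M<0\}}{\eta}\sum_je_j(s^*)(1-\xi_j).
\]
On $\{-\eta<M<0\}$ we have $s^*<T$ and $|Z_{s^*}|<\eta$. By~\eqref{eq:near}, the right side of~\eqref{eq:HL} is at most $P(-\eta<M<0)/h$ in absolute value. As $\eta\downarrow0$, this tends to zero and $H\to1\{T>t\}$. Hence $E[1\{T>t\}\LL_a]=0$.

Taking differences, $E[1\{T\in B\}\LL_a]=0$ for every $a$ whenever $B$ is $\{0\}$, $\{\infty\}$, or $(s,t]$ with $s,t\in\T$. If $\Delta>0$, summing over the values of $T$ gives $E\LL_T=0$. If $\Delta=0$, the same holds with $T$ rounded up to a multiple of $2^{-k}$, and $E\LL_T=0$ follows from continuity in $a$ and dominated convergence. By~\eqref{eq:theta}, this identity reads
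\[
\theta=E\Big(g\sum_jI_j\Big)-\sum_jE\{\xi_j(\partial_{e_j}g+g\,\partial_{e_j}\Lambda)\}.
\]
Finally, $E(Y\mid Z,U)=g$, and $|\partial_{e_j}g+g\,\partial_{e_j}\Lambda|\le C\delta$ by~\eqref{eq:outcome} and~\eqref{eq:lambda}.
\end{proof}

The second lemma says that, on average, only a bounded number of windows come close to the threshold before the alert. Put $x_j=Z_{t_j}/\sqrt\delta$ and
\[
w_0=1,\qquad w_j=1\{T>t_{j-1}\}\exp(-x_{j-1}^2/16)\quad(1\le j\le J).
\]

\begin{lemma}[Few near misses]\label{lem:few}
Let $0<q\le1$. Suppose that $X_j\ge0$ is $\F_{t_{j+1}}$-measurable and $E(X_j+X_j^2\mid\F_{t_{j-1}})\le Cq\,w_j$ for $0\le j\le J$. Then $E\sum_jX_j\le Cq$ and $E(\sum_jX_j)^2\le Cq$.
\end{lemma}
\begin{proof}
Given $\F_{t_i}$, we have $x_{i+1}-x_i\ge1$ with probability at least $p=P(N\ge1+L)$. Let $f(x)=(2/p)^{\min(x,1)}$. If $x_i<0$, then
\[
E\{f(x_{i+1})\mid\F_{t_i}\}\ge p\,f(x_i+1)=2f(x_i).
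\]
Fix $k\ge1$, and let $\sigma$ be the first index $i\ge k-1$ with $x_i\ge0$, capped at $J$. Telescoping gives
\[
E\Big\{\sum_{i=k-1}^{\sigma-1}f(x_i)\Bigm|\F_{t_{k-1}}\Big\}\le E\{f(x_\sigma)\mid\F_{t_{k-1}}\}\le2/p .
\]
For $k\le j\le J$, the event $T>t_{j-1}$ implies $j-1<\sigma$. Also $e^{-x^2/16}\le Cf(x)$. Hence $E(\sum_{j\ge k}w_j\mid\F_{t_{k-1}})\le C$, which gives the first claim. For the second, the products $X_iX_j$ with $|i-j|\le1$ contribute at most $3\sum_jEX_j^2\le Cq$. The others contribute
\[
2\sum_iE\Big\{X_i\,E\Big(\sum_{j\ge i+2}X_j\Bigm|\F_{t_{i+1}}\Big)\Big\}\le Cq\sum_iEX_i\le Cq .\qedhere
\]
\end{proof}

\subsection{Proposition~\ref{prop:window}}\label{app:window}
As a function of the untreated path,
\[
\xi_j=1\{T>t_{j-1}\}\min\{1,(1+M_j/\sqrt\delta)_+\}.
\]
A shift along $e_j$ does not change the indicator, so $\xi_j$ is regular along $e_j$. Almost surely, $\partial_{e_j}M_j=e_j(t_j^*)$, so $\partial_{e_j}\xi_j$ is the term subtracted in~\eqref{eq:window}. If $t\in\T$, $t<T$, and $e_j(t)>0$, then $T>t_{j-1}$ and $M_j\ge Z_t$. Thus~\eqref{eq:near} holds with $h=\sqrt\delta$.

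Let $X_j=\xi_j+\sqrt\delta|I_j|$. Then
\[
X_j\le1\{T>t_{j-1},\,M_j>-\sqrt\delta\}\,\big(2+\sqrt\delta\,|\langle e_j,Z\rangle|\big).
\]
Given $\F_{t_{j-1}}$, the last factor has a bounded fourth moment. For $j\ge1$, the event requires $x_{j-1}<0$ and a rise of $W$ by at least $(|x_{j-1}|-1-2L)\sqrt\delta$ within time $2\delta$. Its conditional probability is at most $\exp\{-(|x_{j-1}|-1-2L)_+^2/4\}$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:few} applies with $q=1$. Together with Lemma~\ref{lem:local}, it gives
\[
\Big|\theta-E\Big(Y\sum_jI_j\Big)\Big|\le C\delta,\qquad E\Big(\sum_jI_j\Big)^2\le C/\delta .
\]

The observed weight $I_\delta$ differs from $\sum_jI_j$ only through the second differences in windows with $t_{j-1}<T<t_{j+1}$. There are at most two such windows. By~\eqref{eq:onset},
\[
\Big|I_\delta-\sum_jI_j\Big|\le6L(2\delta)^\gamma/\delta .
\]
Hence $\hat\theta_\delta$ has bias at most $C(\delta+\delta^{\gamma-1})$ and variance at most $C/(n\delta)$.

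\subsection{Proposition~\ref{prop:stopped}}\label{app:stopped}
\emph{Step 1: reduction to one term.} Take $\delta=\Delta$ and $\xi_j=1\{T>t_{j-1}\}\psi_j(Z_{t_j})$, where
\[
\psi_j(x)=\begin{cases}(1+x/h)_+,&x<0,\\
\kappa(x/h)\,\phi_\Delta(Z_{t_{j-1}})/\phi_\Delta(x-Z_{t_{j-1}}),&0\le x\le h,\\
0,&x>h.\end{cases}
\]
By~\eqref{eq:kappa}, $\psi_j$ is continuous. Thus $\xi_j$ is regular along $e_j$, and~\eqref{eq:near} holds. On $\{T>t_j\}$, $I_j$ is the summand for $t=t_j$ in~\eqref{eq:stopped}. The density ratio in $\psi_j$ has logarithmic derivative $(x-Z_{t_{j-1}})/\Delta$. Hence, on $\{T=t_j\}$, $I_j$ equals the first line of~\eqref{eq:stopped} minus
\[
Q_j=1\{T=t_j\}\,\psi_j(Z_{t_j})\,(Z_{t_{j+1}}-Z_{t_j})/\Delta .
\]
Therefore $\tilde I_h=\sum_j(I_j+Q_j)$ almost surely.

Let $X_j=|\xi_j|+h|I_j|+h|Q_j|+1\{T>t_{j-1},|Z_{t_j}|\le h\}$. Since $h\le\sqrt\Delta$,
\[
X_j\le C\,1\{T>t_{j-1},\,|Z_{t_j}|\le h\}\,e^{2|x_{j-1}|}\,(1+|x_{j+1}-x_j|).
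\]
Given $\F_{t_j}$, the last factor has a bounded second moment. By~\eqref{eq:lambda}, the density of $Z_{t_j}$ at $y$ given $\F_{t_{j-1}}$ is at most $C\exp(C|y-Z_{t_{j-1}}|)\,\phi_\Delta(y-Z_{t_{j-1}})$. For $|y|\le h$, this is at most $C\Delta^{-1/2}\exp(C|x_{j-1}|-x_{j-1}^2/2)$. So Lemma~\ref{lem:few} applies with $q=h/\sqrt\Delta$. With Lemma~\ref{lem:local}, it gives
\begin{equation}\label{eq:stopbounds}
\Big|\theta-E\Big(Y\sum_jI_j\Big)\Big|\le Ch\sqrt\Delta,\qquad
E\tilde I_h^2\le\frac{C}{h\sqrt\Delta},\qquad
P(T\le1,\,Z_T\le h)\le\frac{Ch}{\sqrt\Delta}.
\end{equation}
Since $\sum_jEw_j\le C$, it remains to prove
\begin{equation}\label{eq:Qbound}
|E(YQ_j\mid\F_{t_{j-1}})|\le Ch\sqrt\Delta\,w_j .
\end{equation}

\emph{Step 2: an integral representation.} Condition on $\F_{t_{j-1}}$, with $T>t_{j-1}$. Let $\zeta$ be the random path that agrees with $Z$ up to $t_{j-1}$, is a Brownian bridge to zero on $[t_{j-1},t_j]$, and continues as a Brownian motion. Below, expectations are over $\zeta$. Put
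\[
F(z)=g(t_j,z)\exp\Lambda_{t_{j-1}}(z),\qquad\Gamma=\exp(C|Z_{t_{j-1}}|).
\]
By~\eqref{eq:outcome} and~\eqref{eq:lambda}, for directions $v,v'$ that vanish up to $t_{j-1}$ with $\sup|v'|\le2$,
\begin{equation}\label{eq:Fbound}
\big[E\{\partial_vF(\zeta+v')\}^2\big]^{1/2}\le C\Gamma\|v\| .
\end{equation}
For $u>0$, define the ramp $v^u_t=\min\{1,(t-t_j)_+/u\}$. Under Wiener measure, the path given $Z_{t_j}=x$ has the law of $\zeta+xe_j+xv^\Delta$. The density ratio in $\psi_j$ cancels the density of $Z_{t_j}$, so
\begin{equation}\label{eq:Qint}
E(YQ_j\mid\F_{t_{j-1}})=\phi_\Delta(Z_{t_{j-1}})\int_0^h\kappa(x/h)\,
E\big\{F(\zeta+xe_j+xv^\Delta)\,\zeta_{t_{j+1}}/\Delta\big\}\,dx .
\end{equation}
Let $G(x)=EF(\zeta+xv^\Delta)$. Since $\langle v^\Delta,\zeta\rangle=\zeta_{t_{j+1}}/\Delta$, the Cameron--Martin formula gives $G'(x)=E\{F(\zeta+xv^\Delta)\,\zeta_{t_{j+1}}/\Delta\}$. By~\eqref{eq:Fbound}, the expectation inside~\eqref{eq:Qint} differs from $G'(x)$ by at most $C\Gamma x\|e_j\|\Delta^{-1/2}\le C\Gamma\Delta$.

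\emph{Step 3: smoothness of $G$.} We claim that $|G^{(4)}|\le C\Gamma\Delta^{-1/2}$ on $[0,1]$. Let $u_k=2^k\Delta$ for $0\le k\le k_*$, where $1/2<u_{k_*}\le1$. Write
\[
v^\Delta=\sum_{k=0}^{k_*}d_k,\qquad d_k=v^{u_k}-v^{u_{k+1}}\ \ (k<k_*),\qquad d_{k_*}=v^{u_{k_*}} .
\]
For $k<k_*$, $d_k$ is a tent on $[t_j,t_j+2u_k]\subset[0,2]$. For all $k$, we have $\|d_k\|\le Cu_k$ and $|d_k|_H\le u_k^{-1/2}$.

Let $\Psi(y)=EF(\zeta+\sum_ky_kd_k)$, so that $G(x)=\Psi(x,\dots,x)$. By the Cameron--Martin formula, $\Psi$ is smooth. Consider a fourth partial derivative with indices $k_1\le k_2,k_3,k_4$. Put the derivative with index $k_1$ on $F$, and take the other three by differentiating the Cameron--Martin density. At $y=(x,\dots,x)$, the result is $E\{\partial_{d_{k_1}}F(\zeta+xv^\Delta)\,\Xi\}$, where
\[
\Xi=N_2N_3N_4-N_2E(N_3N_4)-N_3E(N_2N_4)-N_4E(N_2N_3),\qquad N_i=\langle d_{k_i},\zeta\rangle .
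\]
The $N_i$ are jointly normal with variances at most $1/u_{k_i}$. By~\eqref{eq:Fbound}, the partial derivative is at most $C\Gamma u_{k_1}(u_{k_2}u_{k_3}u_{k_4})^{-1/2}$ in absolute value. Summing the geometric series,
\[
|G^{(4)}(x)|\le C\Gamma\sum_ku_k\Big(\sum_{l\ge k}u_l^{-1/2}\Big)^3\le C\Gamma\sum_ku_k^{-1/2}\le C\Gamma\Delta^{-1/2}.
\]

\emph{Step 4: conclusion.} By Step 3, $G'$ is within $C\Gamma h^3\Delta^{-1/2}\le C\Gamma\Delta$ of a quadratic polynomial on $[0,h]$. By~\eqref{eq:kappa}, this polynomial contributes zero to~\eqref{eq:Qint}. Hence
\[
|E(YQ_j\mid\F_{t_{j-1}})|\le C\Gamma\,\phi_\Delta(Z_{t_{j-1}})\,h\Delta\le Ch\sqrt\Delta\,\exp(C|x_{j-1}|-x_{j-1}^2/2).
\]
This proves~\eqref{eq:Qbound} and the proposition.

\subsection{Theorem~\ref{thm:rate}}\label{app:rate}
\emph{Upper bounds.} The estimator zero has error at most $C$ by~\eqref{eq:theta}. If $\Delta>0$, Proposition~\ref{prop:stopped} with $h\sqrt\Delta=\min(\Delta,n^{-1/3})$ gives error at most $Cr_0$, where $r_0=\max\{n^{-1/3},(n\Delta)^{-1/2}\}$. Since $r(n,\Delta,0)=\min(1,r_0)$, this proves the upper bound in (b), and in (a) for $\gamma\le1$.

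Let $\gamma>1$. We may assume $n\ge64$. Put $\bar\gamma=\min(\gamma,2)$ and $\delta_*=n^{-1/(2\bar\gamma-1)}\le1/4$. Then
\[
r_*:=\delta_*^{\bar\gamma-1}=(n\delta_*)^{-1/2}=\max(n^{-1/3},n^{-\beta}),\qquad r(n,\Delta,\gamma)=\min(r_0,r_*).
\]
If $\Delta>\delta_*$, then $r_0\le r_*$ and we use Proposition~\ref{prop:stopped}. Otherwise $r_*\le r_0$, and there is an admissible $\delta\in[\delta_*,2\delta_*]$. Proposition~\ref{prop:window} then gives error at most $Cr_*$.

\emph{The lower bound $n^{-1/3}$.} Let $0<\delta\le1/4$. We compare $P_*$ with the model that differs from it only by $g=1/2+f$. Write $f$ also for $f(T,Z)$. The $\chi^2$ divergence from $P_*$ is $4Ef^2$. By~\eqref{eq:theta}, the new model has
\[
|\theta|=|E(fZ_0-\partial_\rho f)|\ge E\partial_\rho f-(Ef^2)^{1/2},
\]
while $\theta=0$ under $P_*$. We construct $f$ satisfying~\eqref{eq:outcome} and $|f|\le1/2$, with
\begin{equation}\label{eq:fgoal}
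Ef^2\le C\delta^3,\qquad E\partial_\rho f\ge\delta/C .
\end{equation}
Taking $\delta$ to be a small constant times $n^{-1/3}$, the two-point bound then gives the lower bound $n^{-1/3}/C$. Neither model has feedback.

If $\Delta\le\delta$, let
\[
f(a,z)=1\{a\le1\}\int_a^{a+\delta}\sqrt\delta\,\tanh(z_t/\sqrt\delta)\,dt .
\]
Then $|f|\le\delta^{3/2}$ and $\partial_\rho f\ge0$. Consider the event that $0<T\le1$, $Z_T\le\sqrt\Delta$, and $|Z_{T+s}-Z_T|\le\sqrt\delta$ for all $s\le\delta$. By~\eqref{eq:overshoot} and the strong Markov property, it has probability at least $1/C$. On this event $\partial_\rho f\ge\delta\sech^2(2)$. This gives~\eqref{eq:fgoal}.

If $\Delta>\delta$, put $h=\delta/\sqrt\Delta\le\sqrt\Delta$. Let $\psi$ be smooth with $0\le\psi'\le1$, $\psi'=1$ on $[0,1/2]$, $\psi'=0$ outside $[-1,1]$, and $\psi(1)=0$. Let
\[
f(a,z)=1\{a\le1\}\,\Delta h\,\psi(z_a/h).
\]
Then $|\partial_vf|\le\Delta|v_a|\le\|v\|$ and $|f|\le2\Delta h\le2\delta$. By the last bound in~\eqref{eq:stopbounds}, $Ef^2\le C\Delta^2h^3/\sqrt\Delta=C\delta^3$. By~\eqref{eq:overshoot},
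\[
E\partial_\rho f\ge\Delta\,P(0<T\le1,\ Z_T\le h/2)\ge\delta/24 .
\]
This again gives~\eqref{eq:fgoal}.

\emph{The remaining lower bound in (a).} Apply Proposition~\ref{prop:hidden} with
\[
\alpha=\tfrac14\min\{(n\Delta)^{-1/2},n^{-\beta}\},\qquad
\ell=\begin{cases}n^{-1/(2\gamma-1)},&\gamma>1,\\0,&\gamma\le1.\end{cases}
\]
For $\gamma>1$, we have $\ell^{\gamma-1}=n^{-\beta}\ge2\alpha$ and $n^{1-2\beta}\ell=1$. Hence $2\alpha^2(\Delta+\ell)\le1/(4n)$ in all cases. The two-point bound gives the lower bound $\alpha/C$.

\emph{The remaining lower bound in (b).} Compare $P_*$ with the model $P_1$ of Appendix~\ref{app:hidden}, taking $\alpha=\frac14\min\{(n\Delta)^{-1/2},1\}$. Neither has feedback, so both lie in $\PP(\Delta,\gamma)$ for every $\gamma$. The scores have the same law in both. Under $P_1$, given the scores up to $T$, the outcome has mean $\{1+\alpha T\,m(T,Z_T)\}/2$ if $T\le1$, and mean $1/2$ otherwise. By~\eqref{eq:overshoot}, the $\chi^2$ divergence for these data is at most $\alpha^2\Delta\le1/(16n)$. Since $|\theta|\ge\alpha/C$ under $P_1$, the two-point bound completes the proof.
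\end{document}
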